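# Non-overlapping spectral coarse spaces can stall GMRES: sharp logarithmic bounds for Darcy flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we study the two-level overlapping preconditioner of Ye, Fu, Chung and Huang, whose coarse space consists of eigenvectors on disjoint coarse elements. We show that its uniform eigenvalue bound cannot be improved to a uniform bound for Euclidean residuals or singular values, even at fixed $H/h$. The first example is the Poisson equation with a bilinear source on a box with $N^d$ coarse elements. We assume that the overlap is below $H/2$, that the local space does not contain the linear function $x_1$, and that the aspect ratio avoids a finite set. The second example is a layered strip of contrast $\eta$, with overlap $H/3$ and a particular number (at most five) of eigenvectors per element. Every Krylov method then needs at least $c\log N$, respectively $c\log\eta$, iterations to reduce the residual by one percent, and right-preconditioned GMRES with a shorter restart length never does so. Both orders are sharp. In the first example, the singular-value condition number is of order $N^2$ for every aspect ratio, as it is without preconditioning. Adding the linear functions to the local spaces removes the dependence on $N$ in that example.

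**Key words.** preconditioner, domain decomposition method, Darcy flow, GMRES, lower bound

**MSC codes.** 65N55, 65F08, 65F10

## 1. Introduction

Solvers for subsurface flow should be insensitive to the number of subdomains and to the contrast of the permeability. Two-level Schwarz methods with spectral coarse spaces [5, 9] meet both requirements at the level of eigenvalues. Computations, however, often use GMRES in the Euclidean inner product. For a cell-centered discretization the Euclidean residual also has a physical meaning, since its entries are the mass imbalances of the cells.

Ye, Fu, Chung and Huang [11] pose the local eigenproblems on disjoint coarse elements, so that the coarse basis is built without communication. They define the condition number through singular values, and their experiments use the default GMRES of PETSc, which is restarted and Euclidean. Their proof bounds the eigenvalues of the preconditioned matrix. We ask whether the bound extends to that definition and to that solver.

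The gap between these notions is well known. Cai and Zou [2] showed by examples that the usual GMRES theory cannot prove optimality of additive Schwarz methods in the Euclidean norm. Sarkis and Szyld [8] derived Euclidean bounds from energy bounds. For GenEO coarse spaces, Bootland et al. [1] showed that changing the norm costs at most a number of iterations logarithmic in the contrast and in the inverse mesh size. In the other direction, arbitrary convergence curves are compatible with a prescribed spectrum [6], even when a second curve in a weighted norm is prescribed too [7]. Those matrices are built for the purpose. None of these works gives a lower bound on the iteration count for a Schwarz preconditioner.

In this paper, we prove that both logarithms are necessary for the preconditioner of [11], with local problems of fixed size.

- For a layered strip of contrast $\eta$ with at least $4k+2$ coarse elements, overlap $H/3$ and a specified number of eigenvectors, the residual stalls for $k\le c\log\eta$ steps (Theorem 4.4). The cause is an eigenvector that carries energy in both materials.
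- For the Poisson equation on a box, with overlap below $H/2$ and a local space that misses $x_1$, it stalls for $c\log N$ steps, for all but finitely many aspect ratios (Theorem 4.9).
- In the latter setting, for every aspect ratio, the condition number as defined in [11] is of order $N^2$. With $d$ linear functions added per element, it is bounded and GMRES converges uniformly (Theorem 4.10).

The last result builds on the link between the strong approximation property and the Euclidean boundedness of coarse projections, familiar from multigrid theory [10]. The low-frequency expansion in Section 4.3 follows the Bloch wave approach to homogenization [3]. The main work is to show that no polynomial of low degree can cancel the large Euclidean components created by the coarse solver.

The eigenvalue estimate of [11] remains valid, and so does the uniform convergence of conjugate gradients in the energy norm. Our results are asymptotic, assume exact arithmetic, and do not contradict the experiments in [11].

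Section 2 fixes the notation, and Section 3 constructs the examples. The analysis is given in Section 4, followed by a conclusion.

## 2. Preliminaries

### 2.1. The model problem and its discretization

Consider $-\operatorname{div}(\kappa\nabla u)=f$ with the no-flux condition on a box $\Omega\subset\mathbb R^d$, $d=2,3$. On a uniform mesh with sizes $h_1,\dots,h_d$, velocity elimination gives a system $Au=f$ for the cell pressures. Up to a constant factor,
$$
v\cdot Aw=\sum_e \kappa_e h_e^{-2}[v]_e[w]_e . \tag{2.1}
$$
Here $e$ runs over the interior faces, $[v]_e$ is the jump, $h_e$ is the mesh size normal to $e$, and $\kappa_e$ is the harmonic average of the two adjacent values of $\kappa$. Sources belong to the space $\mathbf 1^\perp$ of functions with mean zero.

We write $\|\cdot\|$ for the Euclidean norm, whose scaling is immaterial, and set $\|v\|_A^2=v\cdot Av$ and $\|f\|_{A^\dagger}^2=f\cdot A^\dagger f$.

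### 2.2. The two-level overlapping preconditioner

Divide $\Omega$ into coarse elements $K_i$ of $n^d$ cells, and extend each by $m\ge1$ layers to obtain $K_i^m$. The local matrix $A_i$ is given by the sum (2.1) over the faces inside $K_i^m$. To it one adds $2\kappa_\tau h_e^{-2}v_\tau w_\tau$ for each face $e\subset\partial K_i^m\setminus\partial\Omega$, where $\tau$ is the adjacent inner cell.

Let $a_i$ be the sum (2.1) over the faces inside $K_i$. The local coarse space is spanned by the $L$ lowest eigenvectors of
$$
a_i(\Phi,w)=\lambda\sum_{\tau\subset K_i}\kappa_\tau\Phi_\tau w_\tau\quad\text{for all }w. \tag{2.2}
$$
Their normalized zero extensions are the columns of $R_0^{\mathsf T}$. With $R_i$ the restriction to $K_i^m$, set
$$
M^{-1}=\sum_{i\ge1}R_i^{\mathsf T}A_i^{-1}R_i,\qquad P^{-1}=R_0^{\mathsf T}(R_0AR_0^{\mathsf T})^\dagger R_0+M^{-1},
$$
$$
B=P^{-1}A,\qquad T=AP^{-1}.
$$
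Modulo constants, $B=P_0+M^{-1}A$, where $P_0$ is the $A$-orthogonal projection onto the coarse space.

**Proposition 2.1** ([11, Section 4]). *Suppose that each $K_i^{m+1}$ meets at most $C_{\rm os}$ of the sets $K_j^m$, and that every discarded eigenvalue of (2.2) is at least $8\epsilon^{-1}\sum_ah_a^{-2}$. Then*
$$
\alpha\|v\|_A^2\le Bv\cdot Av\le\Lambda\|v\|_A^2\quad\text{for all }v,
$$
*where $\alpha,\Lambda>0$ depend only on $C_{\rm os}$ and $\epsilon$.*

This is the estimate of [11] for $\tilde\kappa=8\kappa\sum_ah_a^{-2}$. That weight satisfies Assumption B there because $\kappa_e\le2\kappa_\tau$.

### 2.3. Krylov methods in the Euclidean norm

Let $\mathcal Q_k$ be the space of real polynomials of degree at most $k$ with $q(0)=0$. A Krylov method started from zero chooses its $k$-th iterate in $\operatorname{span}\{B^jP^{-1}f:0\le j<k\}$. Its residual is therefore $f-q(T)f$ with $q\in\mathcal Q_k$. This covers conjugate gradients and left- or right-preconditioned GMRES. Right-preconditioned GMRES minimizes the Euclidean norm of this residual.

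On $\mathbf 1^\perp$, the operator $T$ is self-adjoint for the $A^\dagger$ inner product, with spectrum in $[\alpha,\Lambda]$. Chebyshev polynomials give the standard bound (cf. [1, 8])
$$
\min_{q\in\mathcal Q_k}\|f-q(T)f\|\le2\operatorname{cond}(A)^{1/2}\rho^k\|f\|,\qquad \rho=\frac{\sqrt\Lambda-\sqrt\alpha}{\sqrt\Lambda+\sqrt\alpha}. \tag{2.3}
$$
As in [11], $\operatorname{cond}=\sigma_{\max}/\sigma_2$ is the ratio of the largest to the second smallest singular value.

For fixed $n$ and cell shape, contrast $\eta$, and at most $N$ elements per direction, $\operatorname{cond}(A)\le C\eta N^2$. Hence right-preconditioned GMRES$(k)$, restarted every $k$ steps, halves the residual in each cycle once $k\ge C\log(\eta N)$.

**Definition 2.2.** A system with source $f$ is *$(k,\delta)$-stalled* if the following hold for the zero initial guess.

1. Every $q\in\mathcal Q_k$ satisfies $\|f-q(T)f\|\ge(1-\delta)\|f\|$.
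2. All residuals of right-preconditioned GMRES$(k)$, in all cycles, have norm at least $(1-\delta)\|f\|$.
3. For each of right- and left-preconditioned GMRES$(k)$, there is another nonzero source in $\mathbf 1^\perp$ for which all iterates are zero. In the left-preconditioned method, constants are projected out after applying $P^{-1}$.

## 3. Construction of the examples

### 3.1. A homogeneous box

Let $\kappa\equiv1$ on $\Omega=(0,\ell)\times(0,1)^{d-1}$, with $N^d$ coarse elements. We index cells by $x\in(\mathbb Z+\frac12)^d$ with $0<x_a<nN$, and put $X=x/(nN)$. After scaling,
$$
A=D_1^{\mathsf T}D_1+\ell^2\sum_{a\ge2}D_a^{\mathsf T}D_a,
$$
where $D_a$ is the difference in direction $a$. The source is
$$
f=(X_1-\tfrac12)(X_2-\tfrac12). \tag{3.1}
$$

The products $\prod_a\cos(\pi j_ax_a/n)$, $0\le j_a<n$, in local coordinates, form an eigenbasis of (2.2). We retain the same $L\ge1$ lowest products on every element and call their span $W$. Proposition 2.1 applies uniformly in $N$.

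**Assumption H.** We have $1\le m<n/2$, and $W$ does not contain the linear function $x_1$.

For odd $p<\nu$, summation by parts gives
$$
\frac1\nu\sum_{j=1}^{\nu}\Big(\frac{j-1/2}{\nu}-\frac12\Big)\cos\frac{\pi p(j-1/2)}{\nu}=-\frac{\cos(\pi p/2\nu)}{2\nu^2\sin^2(\pi p/2\nu)}. \tag{3.2}
$$
Thus $x_1$ has a component on every odd cosine in the first direction. The second condition of Assumption H holds as soon as one of these is discarded, for example if $L\le n-2$.

### 3.2. A layered strip

Let $m\ge1$ and $n=3m$. Take unit cells and a single row of $N$ coarse elements. In the local coordinate $x=x_1\in(0,3m)$, set $\kappa=\eta>1$ on the *fast layer* $x<2m$ and $\kappa=1$ on the *slow layer* $x>2m$. With $i_0=\lfloor N/2\rfloor$, the source $f$ equals $1$ on the fast layer of $K_{i_0}$, equals $-1$ on that of $K_{i_0+1}$, and vanishes elsewhere.

Problem (2.2) separates. For the factor depending on $x$, take $c_1\cos\omega x$ on the fast layer and $c_2\cos\omega(3m-x)$ on the slow layer. This is an eigenvector with eigenvalue $4\sin^2(\omega/2)$ if face averages and fluxes match at $x=2m$:
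$$
c_1\cos2m\omega=c_2\cos m\omega,\qquad \eta c_1\sin2m\omega=-c_2\sin m\omega .
$$
The determinant is $\sin(m\omega)\big((2\eta+2)\cos^2m\omega-1\big)$. It has $3m$ distinct roots in $[0,\pi)$, which account for all the one-dimensional eigenvalues.

The smallest positive root satisfies $\cos m\omega_*=(2\eta+2)^{-1/2}$, so $\pi/(3m)<\omega_*<\pi/(2m)$. Its eigenvector is
$$
\Phi(x)=-\frac{\sqrt{2\eta+2}}{2\eta}\cos\omega_*x\quad(x<2m),\qquad \Phi(x)=\cos\omega_*(3m-x)\quad(x>2m). \tag{3.3}
$$

We retain all eigenvectors whose eigenvalue is at most that of $\Phi$. The transverse frequencies are multiples of $\pi/(3m)$. So we retain the constant, $\Phi$, the first cosine in each transverse direction, and possibly the product of these cosines. Thus $L=3$ for $d=2$ and $L\in\{4,5\}$ for $d=3$. Proposition 2.1 applies uniformly in $\eta$ and $N$.

## 4. Analysis

Positive constants $c,C$ may depend on $d,n,m,L,\ell$, but not on $N,\eta,k$. We enlarge $\Lambda$ so that it also bounds the norms of the auxiliary self-adjoint operators below. For a sufficiently large fixed $R\ge2\Lambda$, put
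$$
|q|=\max_{|\zeta|=R}|q(\zeta)| .
$$
The $j$-th coefficient of $q$ has modulus at most $|q|R^{-j}$. Telescoping therefore shows that, for operators $B',B''$ of norm at most $\Lambda$ and any linear map $E$,
$$
\|q(B')E-Eq(B'')\|\le C|q|\,\|B'E-EB''\| . \tag{4.1}
$$
For $q\in\mathcal Q_k$, the Schwarz lemma gives $|q(\zeta)|\le|q|\,|\zeta|/R$ when $|\zeta|\le R$.

### 4.1. A criterion for stalling

On $\mathbf 1^\perp$, let $\|v\|_*=\|A\|^{1/2}\|v\|_{A^\dagger}$. Then $\|v\|\le\|v\|_*$ and $\|q(T)v\|_*\le|q|\,\|v\|_*$.

**Lemma 4.1.** *Let $f\in\mathbf 1^\perp$ with $\|f\|=1$, and put $\Gamma=\|f\|_*$ and $\gamma=\|f\|_A\|f\|_{A^\dagger}$. Suppose that*
$$
\|q(T)f\|\ge\sigma|q|\quad\text{for all }q\in\mathcal Q_k,
$$
*where $\sigma^2\ge16\Gamma$ and $\sigma\ge2\gamma$. Then the system is $(k,\frac43\gamma^2\sigma^{-2})$-stalled.*

*Proof.* Note that $\sigma\le\Gamma$. Let $f_j$ be the residual after $j$ cycles of right-preconditioned GMRES$(k)$. Then $f_{j+1}=f_j-g_j$, where $g_j=q_j(T)f_j$ is the orthogonal projection of $f_j$ onto $\{q(T)f_j:q\in\mathcal Q_k\}$.

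We show by induction that $\|f_j-f\|_*\le\sigma/2$. Suppose this holds for all indices $i\le j$. Then $\|f_i\|_*\le2\Gamma$ and $\|q(T)f_i\|\ge\sigma|q|/2$, whence
$$
|q_i|\le2\|g_i\|/\sigma,\qquad\|g_i\|_*\le4\Gamma\|g_i\|/\sigma .
$$
For $1\le i\le j$, the vector $f_i$ is orthogonal to $q_i(T)f_{i-1}$, and $\|f_i\|\le1$. Therefore
$$
\|g_i\|^2=f_i\cdot q_i(T)f_i=-f_i\cdot q_i(T)g_{i-1}\le8\Gamma\sigma^{-2}\|g_i\|\,\|g_{i-1}\| .
$$
So $\|g_i\|\le\|g_{i-1}\|/2$, and $\|f_{j+1}-f\|_*\le8\Gamma/\sigma\le\sigma/2$. This closes the induction.

Next, $\|g_0\|^2=f\cdot q_0(T)f\le\gamma|q_0|\le\gamma\|g_0\|/\sigma$. Hence
$$
\|f_j\|^2=1-\sum_{i<j}\|g_i\|^2\ge1-\tfrac43\gamma^2\sigma^{-2},
$$
which gives properties 1 and 2.

The residuals converge to some $f_\infty\ne0$. Since $f_j\cdot q(T)f_j=g_j\cdot q(T)f_j\to0$, we have $f_\infty\cdot T^if_\infty=0$ for $1\le i\le k$. Right-preconditioned GMRES$(k)$ therefore makes no step for the source $f_\infty$.

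Let $Q$ be the orthogonal projection onto $\mathbf 1^\perp$. On that space, the left-preconditioned operator $QB$ is the transpose of $T$, and $QP^{-1}$ is invertible. So the left-preconditioned method makes no step for the source $b$ with $QP^{-1}b=f_\infty$. ∎

### 4.2. Dependence on the contrast

Consider the strip of Section 3.2. The transverse eigenvectors have mean zero on cross sections, so they are $A$-orthogonal to functions of $x_1$. These functions are thus invariant under $A$, $M^{-1}$ and $P_0$, and we may work in one dimension.

Put $r_e=1/\kappa_e$ and $(Ju)_e=[u]_e/\sqrt{r_e}$, so that $\|Ju\|=\|u\|_A$. Assign to each element its faces $x=1,\dots,3m$. The first $2m-1$ are *fast*, with $r_e=1/\eta$. The other $m+1$ are *slow*, with $r_e=\bar r_e+O(1/\eta)$, where $\bar r=(\frac12,1,\dots,1,\frac12)$.

Let $s\in\mathbb R^{3m}$ be the unit vector with entries $\sqrt{\bar r_e/m}$ on slow faces and zero on fast faces. Let $s_i$ be its copy on element $i$.

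**Lemma 4.2.** *On the infinite periodic strip, $\hat B=JBJ^{-1}$ couples only elements at distance at most two. It satisfies $\|\hat B-\hat B_\infty\|\le C\eta^{-1/2}$, where $\hat B_\infty$ has the Fourier symbol*
$$
G-(1+\cos\theta)\,ss^{\mathsf T}.
$$
*Here $G$ is symmetric and independent of $\eta$, and $\xi\cdot Gs\neq0$ for some unit vector $\xi$ supported on the fast faces.*

*Proof.* Consider the faces that touch cells of $K_i^m$. Put $\tilde r_e=r_e$, except at the two ends, where $\tilde r_e=1/(2\kappa_\tau)$. If $v=R_i^{\mathsf T}A_i^{-1}R_iAu$, then $[v]_e/\tilde r_e-[u]_e/r_e$ is constant along these faces, and $\sum_e[v]_e=0$. The contribution of this local solver to $\hat B$ is therefore
$$
\operatorname{diag}(\tilde r_e/r_e)-\frac{ww^{\mathsf T}}{\sum_e\tilde r_e},\qquad w_e=\tilde r_e/\sqrt{r_e}.
$$
The faces involved are the slow faces of element $i-1$, all faces of element $i$, and the first $m$ fast faces of element $i+1$. Up to $O(\eta^{-1/2})$, the contribution is a fixed diagonal matrix minus $\frac12(s_{i-1}+s_i)(s_{i-1}+s_i)^{\mathsf T}$. The sum of these rank-one matrices has the symbol $(1+\cos\theta)ss^{\mathsf T}$.

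The projection $JP_0J^{-1}$ acts element by element. It is the identity on the face $x=3m$ and the projection onto $J\Phi$ on the other faces. By (3.3) and $\omega_*=\pi/(2m)+O(\eta^{-1/2})$,
$$
J\Phi=\varphi_{\rm f}+\varphi_{\rm s}+O(\eta^{-1/2}),
$$
with fixed vectors supported on the fast and slow faces, respectively. The entries of $\varphi_{\rm f}$ are $\sqrt2\sin\frac{\pi}{4m}\sin\frac{\pi x}{2m}>0$. Summing the jumps of $\Phi$ gives $\varphi_{\rm s}\cdot s=m^{-1/2}\cos\frac{\pi}{4m}>0$.

Thus $G$ is a diagonal matrix plus the projection onto $\varphi_{\rm f}+\varphi_{\rm s}$, and we may take $\xi=\varphi_{\rm f}/\|\varphi_{\rm f}\|$. ∎

The coarse solver thus moves a fixed fraction of the energy from the slow layer to the fast layer, where it produces fluxes of size $\sqrt\eta$. The next lemma shows that a polynomial cannot undo this at all frequencies.

**Lemma 4.3.** *For $q\in\mathcal Q_k$, let $\psi(\theta)=\xi\cdot q\big(G-(1+\cos\theta)ss^{\mathsf T}\big)s$. If $R$ is large enough, then $|q|\le C^k\|\psi\|_{L^2(0,2\pi)}$.*

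*Proof.* Put $b=\xi\cdot Gs\ne0$. Since $\xi\cdot s=0$, as $\zeta\to\infty$ we have
$$
g(\zeta):=\frac1{s\cdot(\zeta-G)^{-1}s}=\zeta+O(1),\qquad \beta(\zeta):=g(\zeta)\,\xi\cdot(\zeta-G)^{-1}s=\frac b\zeta+O(\zeta^{-2}).
$$
Choose $R_0$ so that, on $|\zeta|\ge R_0$, both functions are holomorphic and $g$ is injective. The Sherman–Morrison formula gives
$$
\xi\cdot(\zeta-G+tss^{\mathsf T})^{-1}s=\frac{\beta(\zeta)}{g(\zeta)+t}.
$$

Take $\lambda$ with $|\lambda|=R>R_0$ and $|q(\lambda)|=|q|$. Choose a complex $\theta$ with $1+\cos\theta=-g(\lambda)$, so that $|\operatorname{Im}\theta|\le C$. Represent $\psi(\theta)$ by a Cauchy integral over a large circle and shrink the contour. This gives
$$
\psi(\theta)=\frac{\beta(\lambda)q(\lambda)}{g'(\lambda)}+\frac1{2\pi i}\oint_{|\zeta|=R_0}\frac{\beta(\zeta)q(\zeta)}{g(\zeta)-g(\lambda)}\,d\zeta .
$$
For large $R$, the first term has modulus at least $|b||q|/(2R)$. By the Schwarz lemma, the second has modulus at most $C_0|q|/R^2$, with $C_0$ independent of $R$ and $q$. Hence $|\psi(\theta)|\ge c|q|$.

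Finally, $\psi$ is a trigonometric polynomial of degree at most $k$, so $|\psi(\theta)|\le\sqrt{2k+1}\,e^{k|\operatorname{Im}\theta|}\|\psi\|_{L^2}$. ∎

**Theorem 4.4.** *There are $c,\eta_0>0$, depending only on $d$ and $m$, such that the system of Section 3.2 is $(k,\eta^{-1/2})$-stalled whenever*
$$
\eta\ge\eta_0,\qquad1\le k\le c\log\eta,\qquad N\ge4k+2 .
$$

*Proof.* Let $u=A^\dagger f$ and $y=Ju$. The quantity $[u]_e/r_e$ is bounded and supported on elements $i_0$ and $i_0+1$. It equals $-2m$ on the slow faces of element $i_0$ and vanishes on all other slow faces. Thus
$$
y=-2m^{3/2}s_{i_0}+O(\eta^{-1/2}).
$$

Since $N\ge4k+2$, the vectors $\hat B^jy$ with $j<k$ are supported on elements $3,\dots,N-2$. So $z=Jq(B)u$ equals $q(\hat B)y$ computed on the infinite strip. By (4.1), Parseval's identity and Lemmas 4.2 and 4.3, the restriction $z_{\rm f}$ of $z$ to the fast faces satisfies
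$$
\|z_{\rm f}\|\ge(C^{-k}-C\eta^{-1/2})|q|,\qquad\text{while}\quad\|z\|\le C|q| .
$$

The entries of $q(T)f=Aq(B)u$ are differences of consecutive fluxes $z_e/\sqrt{r_e}$. Every fast face is within $2m$ cells of a slow face. Hence $\sqrt\eta\,\|z_{\rm f}\|\le C\|q(T)f\|+C\|z\|$, and
$$
\|q(T)f\|\ge(C^{-k}\sqrt\eta-C)\,|q|\,\|f\|\ge\eta^{1/3}|q|\,\|f\|
$$
for suitable $c$ and $\eta_0$.

We have $\|f\|_{A^\dagger}=\|y\|\le C$ and $\|A\|\le C\eta$. Also $\|f\|_A\le C$, because $f$ jumps only across four faces, each with $\kappa_e\le2$. Lemma 4.1 applies with $\sigma=\eta^{1/3}$, $\Gamma\le C\sqrt\eta$ and $\gamma\le C$. ∎

A mesh with $O(\log\eta)$ cells suffices in this theorem. By (2.3), the order $\log\eta$ is sharp for such meshes.

### 4.3. Dependence on the number of subdomains

Consider the box of Section 3.1 under Assumption H. Sums over cells are now normalized to averages.

We first describe the low-frequency limit of $B$. Let $\mathcal H$ be the space of lattice functions that are sums of a linear and an $n$-periodic function, modulo constants. Give it the energy per cell as its inner product $\langle\cdot,\cdot\rangle$. The linear functions are orthogonal to the subspace $\mathcal H_0$ of periodic functions.

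Let $\mathcal W\subset\mathcal H$ consist of the functions that lie in $W$ on every element. Let $S$ be the operator $M^{-1}A$ of the infinite lattice. Its range lies in $\mathcal H_0$, and for any one subdomain $i$,
$$
\langle Sv,w\rangle=n^{-d}(R_iAw)^{\mathsf T}A_i^{-1}(R_iAv). \tag{4.2}
$$
In this subsection, $G$ denotes $S$ plus the orthogonal projection onto $\mathcal W\cap\mathcal H_0$. It is self-adjoint and nonnegative. Its kernel consists of the linear functions, as does the kernel of $A$ on $\mathcal H$.

For $a=1,2$, let $s_a$ be the normalized orthogonal projection of $x_a$ onto $\mathcal W$. The projection is nonzero because $\mathcal W$ contains staircase functions. The vector $s_a$ is orthogonal to $\mathcal W\cap\mathcal H_0$, and its linear part is $b_ax_a$ with $b_a>0$.

Averaging over one period in the other variables is an orthogonal projection that preserves $\mathcal W$. Hence $s_a$ depends only on $x_a$. For fixed $W$, it is independent of $\ell$ up to normalization. The reflections $x_a\mapsto n-x_a$ preserve $\mathcal W$ and commute with $G$. Each $s_a$ is odd under its own reflection and even under the others, so $\langle s_1,G^js_2\rangle=0$ for all $j\ge0$.

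Let $E_z$ be the spectral projections of $G$, and put
$$
\tau_a=\langle Gs_a,s_a\rangle,\qquad w_a(z)=\|E_zs_a\|_{\mathcal H}^2,\qquad Z=\{z:w_1(z)+w_2(z)>0\}.
$$

**Lemma 4.5.** *There is a finite set $\mathcal E$, depending only on $d,n,m$, such that $\tau_1\ne\tau_2$ and $|Z|\ge3$ whenever Assumption H holds and $\ell\notin\mathcal E$.*

*Proof.* There are finitely many possible spaces $W$, so we fix one and scale $s_1,s_2$ independently of $\ell$. We have $Gs_a=Ss_a$. The quotients $\tau_a=\langle Ss_a,s_a\rangle/\langle s_a,s_a\rangle$ and the entries of $Ss_1$ are rational in $\ell^2$. Moreover, $A_i$ remains invertible at $\ell=0$.

Assumption H gives $As_1\ne0$. By (4.2), $\tau_1$ has a positive limit as $\ell\to0$, while $\tau_2=O(\ell^2)$.

At $\ell=0$ the local problems decouple into lines, and
$$
Ss_1=v(x_1)\prod_{a\ge2}\chi(x_a),\qquad v\not\equiv0 .
$$
Here $\chi$ counts the extended intervals that cover a point. It takes both values $1$ and $2$, since $1\le m<n/2$.

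So, outside a finite set of $\ell$, we have $\tau_1\ne\tau_2$ and $Gs_1$ depends on $x_2$. Now $E_0s_1=b_1x_1\neq0$. If $Z\subset\{0,z\}$, then $Gs_1=z(s_1-b_1x_1)$ would depend only on $x_1$. Hence $|Z|\ge3$. ∎

For $q\in\mathcal Q_k$, write $q(\zeta)=\zeta\tilde q(\zeta)$ and define
$$
s_\phi=s_1\cos\phi+s_2\sin\phi,\qquad B_\phi=G+\langle s_\phi,\cdot\rangle s_\phi,\qquad\Psi(\phi)=G\tilde q(B_\phi)s_\phi .
$$
For a pair $p$ of positive integers, let $\phi_p\in(0,\pi/2)$ be the angle for which $(b_1\cos\phi_p,b_2\sin\phi_p)$ is parallel to $p$.

**Lemma 4.6.** *Let $\ell\notin\mathcal E$ and let $R$ be large enough. For every $q\in\mathcal Q_k$ there are odd positive integers $p_1,p_2\le Ck$ with $|q|\le C^k\|\Psi(\phi_p)\|_{\mathcal H}$.*

*Proof.* Put
$$
F_a(\zeta)=\sum_{z\in Z}\frac{w_a(z)}{\zeta-z},\qquad \Delta(\zeta)=\prod_{z\in Z}(\zeta-z),
$$
and let $U=\Delta(F_1-F_2)$ and $V=\Delta(1-F_2)$. Since $F_1-F_2\sim(\tau_1-\tau_2)\zeta^{-2}$ at infinity, these polynomials have degrees $|Z|-2\ge1$ and $|Z|$.

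Let the disc $|\zeta|<R_0$ contain the zeros of $U$. By Rouché's theorem, $V-tU$ has a zero in this disc for all complex $t$ with $|t|\ge t_0$. For $z\in Z$,
$$
(V-tU)(z)=-\Delta'(z)\big(tw_1(z)+(1-t)w_2(z)\big).
$$
After increasing $t_0$, no zero of $V-tU$ lies in $Z$. Take $R\ge2R_0$ so large that $|V/U|\ge t_0$ on $|\zeta|=R$.

Choose $\lambda$ on this circle with $|q(\lambda)|=|q|$, and put $t=V(\lambda)/U(\lambda)$. Let $\lambda'$ be a zero of $V-tU$ with $|\lambda'|\le R_0$. By compactness, $t$ is bounded and $\lambda,\lambda'$ stay a fixed distance from $Z$.

Choose a complex $\phi$ with $\cos^2\phi=t$, so that $|\operatorname{Im}\phi|\le C$, and extend $\langle\cdot,\cdot\rangle$ bilinearly. For $\zeta\in\{\lambda,\lambda'\}$, the vector
$$
v_\zeta=\sum_{z\in Z}(\zeta-z)^{-1}E_zs_\phi
$$
is bounded and satisfies
$$
Gv_\zeta=\zeta v_\zeta-s_\phi,\qquad\langle s_\phi,v_\zeta\rangle=tF_1(\zeta)+(1-t)F_2(\zeta)=1 .
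$$
Thus $B_\phi v_\zeta=\zeta v_\zeta$, and
$$
\langle v_\zeta,\Psi(\phi)\rangle=q(\zeta)-\langle s_\phi,\tilde q(B_\phi)s_\phi\rangle .
$$
Subtracting the identities for $\lambda$ and $\lambda'$, and using the Schwarz lemma, we obtain
$$
|q|/2\le|q(\lambda)-q(\lambda')|\le C\|\Psi(\phi)\|_{\mathcal H}.
$$

The function $\Psi$ is a trigonometric polynomial of degree less than $2k$. Let $\Psi_{\max}$ be the maximum of its norm on the real line. Bernstein's inequalities [4] give $\|\Psi(\phi)\|_{\mathcal H}\le e^{2k|\operatorname{Im}\phi|}\Psi_{\max}$, and $\|\Psi'\|_{\mathcal H}\le2k\Psi_{\max}$ on the real line.

By the reflection symmetries, the maximum is attained in $[0,\pi/2]$. The angles $\phi_p$ with odd $p_1,p_2\le Ck$ form a $1/(4k)$-net of that interval. One of them therefore has $\|\Psi(\phi_p)\|_{\mathcal H}\ge\Psi_{\max}/2$. ∎

We now return to finite $N$. Extend functions on $\Omega$ evenly to the torus with $2N$ elements per direction. Let $M_\#^{-1}$, $B_\#$ and $T_\#$ be the operators of the periodic problem. They commute with the reflections, so they also act on functions on $\Omega$. The operators $A$ and $P_0$ coincide with their periodic versions.

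For $\theta=\pi(p_1,p_2,0)/N$, with the last entry omitted if $d=2$, let $V_\theta$ be the space of complex functions satisfying
$$
v(x+n\nu)=e^{i\theta\cdot\nu}v(x),\qquad\nu\in\mathbb Z^d .
$$
It is invariant under the periodic operators and contains $e_\theta=e^{i\theta\cdot x/n}$.

**Lemma 4.7.** *If $|\theta|\le c$, then $\|q(T_\#)e_\theta\|\ge c|\theta|^{-1}\|\Psi(\phi_p)\|_{\mathcal H}-C|q|$ for all $q\in\mathcal Q_k$.*

*Proof.* Put $t=|\theta|$ and $\omega=\theta/t$. Let $\mathcal H_\omega$ be the complex span of $\mathcal H_0$ and $\omega\cdot x$. Then $\mathcal W\cap\mathcal H_\omega$ is the orthogonal sum of $\mathcal W\cap\mathcal H_0$ and the span of $s_{\phi_p}$. On $\mathcal H_\omega$, the operator $B_{\phi_p}$ is thus $S$ plus the projection onto $\mathcal W\cap\mathcal H_\omega$.

Represent $v\in\mathcal H_\omega$ with mean zero on a reference element $K$, and write $v(x+n\nu)=v(x)+\beta\,\omega\cdot\nu$. Define
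$$
(\iota v)(x+n\nu)=e^{i\theta\cdot\nu}\Big(v(x)+\frac{\beta}{it}\Big),\qquad x\in K .
$$
This is a bijection onto $V_\theta$, and it maps $\mathcal W\cap\mathcal H_\omega$ onto the coarse functions in $V_\theta$. On any fixed neighborhood of $K$, Taylor expansion gives
$$
\iota v=\beta/(it)+v+O(t\|v\|_{\mathcal H}). \tag{4.3}
$$

Thus $\iota$ preserves the energy inner product up to a relative error $O(t)$, and it intertwines the two coarse projections up to $O(t)$. The operators $A$ and $S$ have finite range and annihilate constants. So (4.3) also gives $A\iota v=Av+O(t\|v\|_{\mathcal H})$ on $K$, and $S\iota=\iota S+O(t)$ in energy. Hence $B_\#\iota=\iota B_{\phi_p}+O(t)$.

Likewise, $e_\theta/(it)=\iota(\omega\cdot x/n)+O(t)$ in energy. We have $Ae_\theta=\mu e_\theta$ with $ct^2\le\mu\le Ct^2$. By (4.1), on $K$,
$$
q(T_\#)e_\theta=\mu^{-1}Aq(B_\#)e_\theta=\frac{it}{n\mu}\Big(Aq(B_{\phi_p})(\omega\cdot x)+O(t|q|)\Big).
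$$
Here $B_{\phi_p}(\omega\cdot x)=\langle s_{\phi_p},\omega\cdot x\rangle s_{\phi_p}$, and the scalar factor is at least $c$. Finally, $\|Av\|\ge c\|Gv\|_{\mathcal H}$ on the finite-dimensional space $\mathcal H$, because $A$ and $G$ have the same kernel. ∎

**Lemma 4.8.** *Let $\ell\notin\mathcal E$ and $k\le cN$. The source (3.1) satisfies*
$$
\|q(T)f\|\ge(C^{-k}N-CN^{1/2})|q|\quad\text{for all }q\in\mathcal Q_k .
$$

*Proof.* Take $p$ from Lemma 4.6. Let $Y$ be the space of functions on $\Omega$ whose even extension lies in the sum of the four spaces $V_{(\pm\theta_1,\pm\theta_2,0)}$. Let $Q_Y$ be the orthogonal projection onto $Y$. It commutes with the periodic operators. The space $Y$ is spanned by a bounded number of cosine products, so $\max|v|\le C\|v\|$ on $Y$.

The operator $M^{-1}-M_\#^{-1}$ is bounded and uses only values within $2n$ cells of $\partial\Omega$. These cells form a fraction $O(1/N)$ of the domain. For $v\in Y$ we have $Av\in Y$, and so
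$$
\|(B-B_\#)v\|_A\le CN^{-1/2}\|Av\|\le CN^{-1/2}\|v\|_A .
$$
Apply (4.1) with $E$ the inclusion of $Y$. Since $T=B^{\mathsf T}$, duality gives
$$
\|Q_Y(q(T)-q(T_\#))f\|\le CN^{-1/2}|q|\,\|f\|_{A^\dagger}\le CN^{1/2}|q| . \tag{4.4}
$$

Expand $Q_Yf=\hat f_p\cos(\pi p_1X_1)\cos(\pi p_2X_2)+f'$ in cosines. By (3.2), $|\hat f_p|\ge ck^{-4}$. Every mode in $f'$ has some index at least $N$, so $A\ge c$ on these modes. Hence $\|q(T_\#)f'\|\le C|q|\,\|f'\|_{A^\dagger}\le C|q|$.

The leading cosine product is the average of four plane waves, which lie in mutually orthogonal invariant spaces. Lemmas 4.6 and 4.7, with $|\theta|\le Ck/N$, therefore give
$$
\|Q_Yq(T_\#)f\|\ge(ck^{-5}C^{-k}N-C)|q| .
$$
Combining this with (4.4) proves the lemma. ∎

**Theorem 4.9.** *Under Assumption H, for every $\ell$ outside the finite set $\mathcal E$, there are $c,N_0>0$ such that the system of Section 3.1 is $(k,1/N)$-stalled whenever $N\ge N_0$ and $1\le k\le c\log N$.*

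*Proof.* The source satisfies $c\le\|f\|\le1$, $\|f\|_A\le C/N$ and $\|f\|_{A^\dagger}\le CN$. Thus $\gamma\le C$ and $\Gamma\le CN$. By Lemma 4.8 we may take $\sigma=N^{3/4}$, and Lemma 4.1 applies for large $N$. ∎

By (2.3), the order $\log N$ is sharp, both for the iteration count and for the restart length needed for convergence.

### 4.4. Singular values and the role of linear functions

The last theorem shows that the dependence on $N$ comes from the coarse space. It needs no restriction on the aspect ratio.

**Theorem 4.10.** *Consider the box of Section 3.1 with any $\ell>0$ and $1\le m<n/2$.*

*(a) Under Assumption H, $cN^2\le\operatorname{cond}(P^{-1}A)\le CN^2$.*

*(b) Enlarge $W$ by $x_1,\dots,x_d$ and use an orthonormal basis. Then $\operatorname{cond}(P^{-1}A)\le C$. Moreover, there is $\rho<1$, independent of $N$, such that*
$$
\min_{q\in\mathcal Q_k}\|f-q(T)f\|\le C\rho^k\|f\|\quad\text{for all }f\in\mathbf 1^\perp\text{ and }k\ge1 .
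$$

*Proof.* The matrices $B$ and $T$ have the same singular values. As the coarse basis is orthonormal, the coarse part of $P^{-1}$ annihilates constants and commutes with reflections. In particular, $\|T\mathbf 1\|=\|AM^{-1}\mathbf 1\|\le C$. Writing $T_0$ for the restriction of $T$ to $\mathbf 1^\perp$, we get
$$
\sigma_{\max}(T)\le\|T_0\|+C,\qquad\sigma_2(T)\ge\|T_0^{-1}\|^{-1}. \tag{4.5}
$$

(a) Comparison with the $A^\dagger$ norm gives $\|T_0^{\pm1}\|\le CN$, which proves the upper bound.

For the lower bound we may assume that $N$ is large. Take $u=\cos\pi X_1$ and $f=Au$, so that $\|f\|\le CN^{-2}$. The function $P_0u$ depends only on $x_1$. On the $n$ consecutive faces of each element but the last, its jumps are obtained from those of $u$ by a fixed orthogonal projection $\Pi$ of $\mathbb R^n$.

This projection preserves the entry at the interface between elements, and $\Pi\mathbf 1\ne\mathbf 1$ by Assumption H. Hence $\Pi\mathbf 1$ is not constant. The jumps of $u$ on element $i$ are $g_i\mathbf 1+O(N^{-2})$, with $|g_i|\ge c/N$ on a fixed fraction of the elements. Therefore
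$$
\|AP_0u\|\ge c/N,\qquad\|u-P_0u\|_A\ge c/N .
$$

Since $Tf=AP_0u+AM^{-1}f$, the first inequality gives $\sigma_{\max}(T)\ge cN$. For $v=T_0^{-1}f$, the function $u-M^{-1}v$ lies in the coarse space. The second inequality then gives
$$
c/N\le\|M^{-1}v\|_A\le C\|v\|,\qquad\text{so}\quad\|Tv\|\le C\|v\|/N .
$$
The vector $v$ is odd under $X_1\mapsto1-X_1$, while the zero singular value belongs to the even block of $T$. Thus $\sigma_2(T)\le C/N$.

(b) Enlarging the coarse space increases $P_0$, so the spectrum of $T_0$ lies in $[\alpha,\Lambda+1]$.

Given $u$, let $v$ be its elementwise least-squares affine approximation. Norm equivalence on one element bounds $\|u-v\|$ by the second differences of $u$. Expansion in cosines bounds these by $C\|Au\|$. Thus
$$
\|u-P_0u\|_A\le\|u-v\|_A\le C\|Au\| .
$$
The square of the left side is the quadratic form of $A^\dagger-R_0^{\mathsf T}(R_0AR_0^{\mathsf T})^\dagger R_0$ at $Au$. Consequently $E=P^{-1}-A^\dagger$ satisfies $\|E\|\le C$, and $T_0=I+AE$ on $\mathbf 1^\perp$.

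For any function $g$ on the spectrum of $T_0$,
$$
\|g(T_0)(T_0-I)f\|\le\max|g|\;\|AEf\|_*\le\max|g|\;\|A\|\,\|E\|\,\|f\| .
$$
The choices $g=1$ and $g(\lambda)=1/\lambda$ bound $T_0$ and $T_0^{-1}$, so (4.5) bounds the condition number. A Chebyshev polynomial $g$ of degree $k-1$ with $g(0)=1$ gives the residual estimate. ∎

## 5. Conclusion

For the preconditioner of [11], the logarithmic losses in passing from the energy norm to the Euclidean residual are attained, both in the number of subdomains and in the contrast. No fixed restart length makes Euclidean GMRES converge for all problems covered by the eigenvalue bound. For right preconditioning the failure occurs with simple explicit sources. For left preconditioning we proved it for specially chosen ones.

On homogeneous boxes, $d$ additional linear functions per element restore uniform convergence without any communication. Theorem 4.9 leaves the exceptional aspect ratios open. These include cubes with a permutation-symmetric local space, although Theorem 4.10 covers them. We also do not know whether a comparably small enrichment removes the dependence on the contrast for general media.
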